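\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\sm}{\setminus}

\title{Classification of Frankl-Complete Families of Triples, and $\FC(k,n)$ up to an Additive Constant for $4\le k\le 9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family $F$ is \emph{Frankl-complete} (FC) if every union-closed family containing $F$ has an element of $\bigcup F$ in at least half of its sets. Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c classified the FC-families on six elements. They deduced that $\FC(4,6)=7$, where $\FC(k,n)$ is the least $m$ such that any $m$ $k$-subsets of an $n$-set form an FC-family. We treat universes of unbounded size. For sets with at most three elements we give a complete classification, by 19 minimal FC-families. We then find an explicit polynomial $\Phi_k$ of degree $k-2$ such that $\FC(k,n)=\Phi_k(n)+O(1)$ for $4\le k\le 9$, and prove an exact recurrence for these $k$ and large $n$. The range is sharp: for fixed $k\ge10$, the difference $\FC(k,n)-\Phi_k(n)$ is eventually positive and has order $n^{k-9}$. All calculations in the proofs can be checked by hand.
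\end{abstract}

\section{Introduction}

\emph{Frankl's conjecture} asserts that a finite union-closed family with a nonempty member has an \emph{abundant} element, one that lies in at least half of the members. Its history is surveyed in \cite{survey}.

One line of attack looks for subfamilies that force an abundant element among their own elements. These are the \emph{Frankl-complete} families, or \emph{FC-families}. A singleton and a pair are FC, but a single triple is not. Following Morris \cite{morris}, let $\FC(k,n)$ be the least $m$ such that any $m$ distinct $k$-subsets of an $n$-set form an FC-family.

Mari\'c, Vu\v ckovi\'c and \v Zivkovi\'c \cite{mvz} determined the status of every family on six elements by a verified enumeration, and obtained $\FC(4,6)=7$. In this paper we bound the size of the sets and let the universe be arbitrary. There are two results.
\begin{enumerate}
\item A family of sets with at most three elements is FC iff it contains a copy of one of 19 listed families (Theorem \ref{thm:class}).
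\item For $4\le k\le9$ and all sufficiently large $n$,
\[
\FC(k,n+4)=\FC(k,n)+2\binom n{k-3}+\binom n{k-4}.
\]
For example,
\[
\FC(4,n)=\frac{n(n-3)}4+O(1),\qquad \FC(5,n)=\frac{n(n-2)(n-4)}{12}+O(1).
\]
For fixed $k\ge10$, $\FC(k,n)$ exceeds the polynomial solution of this recurrence by $\Theta(n^{k-9})$ (Theorem \ref{thm:main}).
\end{enumerate}
The second result is the main one, and its proof uses the first. For $k\ge10$ it determines the seven leading coefficients of $\FC(k,n)$. For $k\le 9$ it leaves only an additive constant, which for large $n$ depends on $k$ and $n\bmod 4$ alone. We do not determine that constant.

\paragraph{Overview of the paper}
Section \ref{sec:not} fixes notation, and Section \ref{sec:basic} introduces the cost of a family. Sections \ref{sec:fc} and \ref{sec:nonfc} express the FC-status through costs. Section \ref{sec:char} contains the classification. Section \ref{sec:count} constructs large nonFC-families and analyzes an arbitrary nonFC-family near an element of least weight. The main theorem is stated in Section \ref{sec:main}, and Section \ref{sec:concl} lists what remains open.

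\paragraph{Related work}
Poonen \cite{poonen} characterized FC-families by weights, and the name is due to Vaughan \cite{vaughan1}. Morris \cite{morris} classified them on five elements and conjectured that $\FC(k,n)=\Theta(n^{k-2})$. For $k\ge4$ this follows from the leading term in Theorem \ref{thm:main}.

Pulaj and Wood \cite{pw} computed $\FC(4,7)=10$, $\FC(4,8)=12$, $\FC(5,7)=14$ and $\FC(6,8)=26$, and derived upper bounds of order $n^k$ for $k=4,5,6$.

Building on Vaughan \cite{vaughan2}, Pulaj \cite{pulaj3} proved that $\FC(3,n)=\lfloor n/2\rfloor+1$ for $n\ge4$. On the way he settled by integer programming many families of triples on at most nine elements, and the family on ten elements called below the path $2111$. Thus the status of most individual families in Theorem \ref{thm:class} is known. What we add is a complete list for all universes, which needs an FC-family on eleven elements, the path $1111$.

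Sections \ref{sec:fc} and \ref{sec:nonfc} reformulate Poonen's theorem. The reformulation serves only as a tool, and we prove it in full. Its test families extend those used by Vaughan and Morris, which are not sufficient by themselves \cite{pulajcp}. The fixed point argument in its proof is the usual one of nonlinear Perron--Frobenius theory.

\section{Background and notation}\label{sec:not}

All sets lie in a finite universe $V$. We write $abc$ for $\{a,b,c\}$ and $X\cup j$ for $X\cup\{j\}$. The \emph{trace} of $X$ on $S$ is $X\cap S$. A \emph{down-set} is a family closed under taking subsets. For a family $L$, a set $K$ and an element $j$, let
\[
L_K=\{X\sm K: K\subseteq X\in L\},\qquad L/K=\{X\sm K:X\in L\},
\]
and $L-j=\{X\in L:j\notin X\}$. A \emph{weight function} $w$ assigns a real number $w_j\ge0$ to every $j\in V$, and $w(X)=\sum_{j\in X}w_j$. Implied constants may depend on $k$. The proofs of lemmas and theorems are collected in the Appendix.

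\section{Basic notions}\label{sec:basic}

\subsection{FC-families}

A family $F$ is \emph{FC} if every finite union-closed family containing $F$, on any universe, has an abundant element in $\bigcup F$. Otherwise it is \emph{nonFC}. Subfamilies of nonFC-families are nonFC. The empty set does not affect the status, so we assume $\emptyset\notin F$.

\begin{proposition}[Poonen \cite{poonen}]\label{prop:poonen}
Let $U=\bigcup F$. The family $F$ is FC iff there is a nonzero weight function $u$ on $U$ with the following property. For every union-closed $B\subseteq2^U$ such that $X\cup A\in B$ whenever $X\in B$ and $A\in F$, the \emph{share} $\sum_{X\in B}(u(X)-u(U\sm X))$ is nonnegative.
\end{proposition}

\subsection{Costs}

\begin{definition}
For $N\subseteq2^V$ let $\partial N=\sum_jw_j\,|\{Y\in N:Y\cup j\notin N\}|$. For a nonempty down-set $D$ let
\[
\kappa(D)=\frac{\partial D}{|D|}=\frac1{|D|}\sum_{Y\in D}\bigl(w(V\sm Y)-w(Y)\bigr).
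\]
The \emph{cost} $h(L)=h_w(L)$ of a family $L$ is the minimum of $\kappa(D)$ over all nonempty down-sets $D$ disjoint from $L$. If $\emptyset\in L$, then $h(L)=\infty$.
\end{definition}

\begin{lemma}\label{lem:rules}\leavevmode
\begin{enumerate}
\item The cost depends only on $L$ and the weights on $\bigcup L$. It is continuous, nondecreasing, positively homogeneous and superadditive in $w$. If every member of $L$ contains a member of $L'$, then $h(L)\le h(L')$.
\item If $\bigcup L$ and $\bigcup L'$ are disjoint, then $h(L\cup L')=h(L)+h(L')$.
\item $h(\{X\})=\min_{\emptyset\ne J\subseteq X}w(J)/(2^{|J|}-1)$.
\item If $K\neq\emptyset$, $h(L/K)\ge t+w(K)$ and $h(L\cup\{K\})\ge t$, then $h(L)\ge t$.
\item If all members of $L$ have between $1$ and $k$ elements, then some set $Z$ with $w(Z)\le2^kh(L)$ meets all of them.
\end{enumerate}
\end{lemma}

Parts 1--3 will often be used without mention. Further lower bounds come from splitting a down-set along one element.

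\begin{lemma}\label{lem:pivot}
Let all elements other than $j$ have weight at least $1$. Suppose that $h(L-j)\ge h_0$, that $h(L/j)\ge h_1$, and that at most a fraction $\mu$ of the subsets of $V\sm j$ contain no member of $L/j$. Then:
\begin{enumerate}
\item[(a)] $h(L)\ge\min\{w_j+h_0,\ (h_0+h_1)/2\}$.
\item[(b)] $h(L)\ge\min\bigl\{w_j,\ \frac{(1-\mu)w_j+\mu h_1}{1+\mu},\ \frac{h_1}2+1-\mu\bigr\}$.
\item[(c)] Let $h_0=\frac37$. If $(w_j,h_1,\mu)=(1,\frac43,\frac12)$, then $h(L)\ge1$. If $(w_j,h_1,\mu)=(\frac75,\frac{16}7,\frac14)$, then $h(L)\ge\frac85$.
\end{enumerate}
Part (a) needs no lower bound on the weights.
\end{lemma}

Weights on $(a,b,c,d)$ are \emph{balanced} if $w_a,w_b\ge(w_c+w_d)/2$ and $w_c,w_d\ge(w_a+w_b)/3$. All four then lie between $(w_a+w_b)/3$ and $2(w_a+w_b)/3$.

\begin{lemma}\label{lem:small}
In parts 1--3 let all weights be at least $1$.
\begin{enumerate}
\item One and two pairs cost at least $\frac23$ and $1$, respectively. One, two and three triples cost at least $\frac37$, $\frac8{13}$ and $\frac23$, respectively.
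\item If $xy\in L$ and $h(L)<1$, then at most one triple of $L$ does not contain $xy$, and such a triple meets $xy$.
\item If $L$ consists of at least five triples and $h(L)<1$, then some pair $xy$ lies in all of them with at most one exception, and the exception meets $xy$.
\item For all weights,
\[
h(\{bc,bd\})\le\frac{3w_b+w_c+w_d}5,\qquad h(\{abc,abd\})\le\frac{3w_a+3w_b+w_c+w_d}{13},
\]
with equality in both if the weights are balanced.
\end{enumerate}
\end{lemma}

\section{Proving that a Family is FC}\label{sec:fc}

\begin{definition}
An \emph{FC-witness} of $F$ is a nonzero weight function $u$ such that $u_x\le h_u(F_x)$ for all $x\in V$.
\end{definition}

\begin{theorem}\label{thm:fc}
A family that has an FC-witness is FC.
\end{theorem}

\section{Proving that a Family is not FC}\label{sec:nonfc}

\begin{definition}
A \emph{nonFC-witness} of $F$ is a weight function $w$ such that $w_x>h_w(F_x)$ for all $x\in V$.
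\end{definition}

\begin{lemma}\label{lem:comp}
Let $w$ be a nonFC-witness of $F$. If a weight function $u$ equals $w$ outside $S$, and $u_x\le h_u(F_x)$ for all $x\in S$, then $u_x<w_x$ for all $x\in S$.
\end{lemma}

\begin{theorem}\label{thm:nonfc}
A family is nonFC iff it has a nonFC-witness.
\end{theorem}

It is useful to enlarge a nonFC-family as far as its witness allows.

\begin{definition}
A pair $(R,w)$ is \emph{saturated} if $w$ is a nonFC-witness of $R$ and
\begin{equation}\label{eq:sat}
h(R_K)<w(K)\quad\text{for every nonempty }K\notin R.
\end{equation}
\end{definition}

Such an $R$ is nonFC, so it contains no singleton or pair, and \eqref{eq:sat} applies to every pair $K$. \emph{Deleting} $S$ means removing $S$ from $V$ and removing from $R$ all members that meet $S$. This preserves saturation.

\begin{lemma}\label{lem:sat}\leavevmode
\begin{enumerate}
\item Every nonFC-family is contained in $R$ for some saturated $(R,w)$ on the same universe.
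\item Let $(R,w)$ be saturated, $K\ne\emptyset$ and $w(K)\le C\min_jw_j$. There is a list of $O_{k,C}(1)$ members of $R$, all containing $K$, such that every $k$-element member of $R$ that contains $K$ contains a listed set.
\end{enumerate}
\end{lemma}

\section{Characteristic families}\label{sec:char}

\begin{definition}
The \emph{path} $t_1\dots t_r$ is a sequence of $r+1$ triples in which the $i$-th triple shares $t_i$ elements with the next, and nonconsecutive triples are disjoint. The \emph{cycle} $t_1\dots t_r$, $r\ge3$, is a cyclic sequence of $r$ triples with the same properties and with no element in three triples. The \emph{claw} is $\{012,034,156,278\}$.

The collection $\mathcal F$ consists of the following 19 families:
\begin{itemize}
\item a singleton, a pair, and the claw;
\item the five families of three triples with a common element;
\item the cycles $111$, $211$, $1111$, $2111$, $2121$, $11111$;
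\item the paths $121$, $212$, $1111$, $2111$, $2112$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:class}
For a family $F$ of nonempty sets with at most three elements, on any finite universe, the following are equivalent.
\begin{enumerate}
\item $F$ is nonFC.
\item $F$ contains no isomorphic copy of a member of $\mathcal F$.
\item Every connected component of $F$ is isomorphic to a subfamily of the path $111$ or of the path $211$.
\end{enumerate}
In particular, every connected family of five triples is FC.
\end{theorem}

Let $(R,w)$ be saturated. From now on a \emph{component} is the element set of a connected component of the triples of $R$, where an element in no triple is a component by itself. By Theorem \ref{thm:class}, a component with $t$ triples has $t\le4$. It is either \emph{odd}, with $2t+1$ elements, or \emph{even}, with $2t$ elements. The even ones have the forms
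\[
Q_0=\{abc,abd\},\qquad Q_1=Q_0\cup\{cxy\},\qquad Q_2=Q_1\cup\{xpq\}.
\]
We call $abcd$ the \emph{core} and write $\sigma=w_a+w_b$.

\begin{lemma}\label{lem:even}
Let $(R,w)$ be saturated.
\begin{enumerate}
\item If $xyz\in R$, then $h(\{yz\})=(w_y+w_z)/3<w_x$ and $w_y<2w_x$.
\item The core of an even component $S$ is balanced, and its weights exceed $\sigma/3$.
\item For $z$ in that core, let $e_z$ be the cost of the family of members of $R_z$ disjoint from $S$. Every weight in $S$ exceeds $e_a+e_b+e_c+e_d$.
\end{enumerate}
\end{lemma}

By part 1, the weights within a component differ by a factor less than $16$.

\section{Counting the $k$-sets of a nonFC-family}\label{sec:count}

Fix $k\ge4$. Let $f(n)$ be the largest size of a nonFC-family of $k$-subsets of an $n$-set. The number $\FC(k,n)$ is defined for $n\ge2k-2$ \cite[Theorem 11]{morris}, and it equals $f(n)+1$.

\begin{definition}
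$\Phi=\Phi_k$ is the polynomial with $\Phi(0)=0$ and
\[
\Phi(n+4)-\Phi(n)=2\binom n{k-3}+\binom n{k-4}.
\]
\end{definition}

Thus $\Phi_4(n)=n(n-3)/4$ and $\Phi_5(n)=n(n-2)(n-4)/12$. By Vandermonde's identity, $\Phi(n)$ differs from $\frac12\binom n{k-2}-\frac12\binom n{k-3}$ by a polynomial of degree at most $k-4$, and for fixed $s$
\begin{equation}\label{eq:phi}
\Phi(n)-\Phi(n-s)=\frac s2\binom{n-s}{k-3}+\frac{s(s-3)}4\binom n{k-4}+O(n^{k-5}).
\end{equation}

\subsection{Constructions}

\begin{lemma}\label{lem:lower}
Let $g(n)=f(n)-\Phi(n)$. Then $g(n+4)\ge g(n)$ for all $n$. If $k\ge10$, then also $g(n+12)\ge g(n)+\binom n{k-10}$.
\end{lemma}

\begin{example}
Since $\FC(4,5)=5$ \cite{morris}, the lemma gives $\FC(4,9)\ge16$. The lexicographic conjecture of Pulaj and Wood \cite[Conjecture 1]{pw} implies $\FC(4,9)=14$, so it is false.
\end{example}

\subsection{Loads}

\begin{definition}
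A \emph{load} on a core $abcd$ is a member of $R$ that meets the core and contains neither $abc$ nor $abd$. Let $\Lambda(K)$ be the family of sets $X\sm K$, where $X$ is a load with trace $K$ on the core. The core is \emph{light} if $\sigma=3$ and all weights in $V$ are at least $1$.
\end{definition}

\begin{lemma}\label{lem:load}
Let $(R,w)$ be saturated, with a light core $abcd$.
\begin{enumerate}
\item Let $X$ be a load with trace $K$ on the core. If $|X|=4$ or $h(\{X\sm K\})\ge2^{|K|-2}$, then $K$ is $c$, $d$ or $ab$.
\item $w_c>1+h(\Lambda(c))$, $w_d>1+h(\Lambda(d))$, and
\begin{equation}\label{eq:budget}
h(\Lambda(c))+h(\Lambda(d))+h(\Lambda(ab))<1.
\end{equation}
\end{enumerate}
\end{lemma}

For a component $S$, let $q(S)$ count the $4$-element members of $R$ that meet $S$ and whose trace on $S$ is not a triple of $R$. If $S$ is even, a \emph{gap at} $z\notin S$ is a set $abc\cup z$ or $abd\cup z$ that is not in $R$. The next lemma shows that gaps compensate for loads.

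\begin{lemma}\label{lem:gaps}
Let $(R,w)$ be saturated, and let $S$ be an even component with a light core. Suppose that every element of weight less than $\frac73$ lies in an even component. Let $\nu$ be the number of gaps at elements of weight at most $40$, truncated at $5$.
\begin{enumerate}
\item If $S$ has the form $Q_0$ and has a $4$-element load, then $q(S)\le\nu$.
\item If $S$ has the form $Q_1$, then $q(S)\le\nu+4$.
\end{enumerate}
\end{lemma}

\subsection{Deleting light elements}

\begin{definition}
Let $n=|V|$, and let $N(S)$ count the $k$-element members of $R$ that meet $S$. The set $S$ is \emph{cheap} if $1\le|S|\le9$ and
\[
N(S)\le\Phi(n)-\Phi(n-|S|)-\tfrac13\tbinom n{k-4}.
\]
It is \emph{tight} if it is a component of the form $Q_0$, contains an element of least weight, has no $4$-element load, and has no gap at an element of weight at most $200\min_jw_j$.
\end{definition}

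\begin{lemma}\label{lem:delete}
If $n$ is sufficiently large in terms of $k$, then every saturated pair on $n$ elements has a cheap set or a tight set.
\end{lemma}

Tight sets may still have larger loads. The next lemma is the source of the number nine.

\begin{lemma}\label{lem:chain}
Let $(R,w)$ be saturated. Suppose that for $i=1,\dots,4$ the set $S_i$ is tight after $S_1,\dots,S_{i-1}$ have been deleted. Then every load on $S_1$ has at least ten elements.
\end{lemma}

\section{The numbers $\FC(k,n)$}\label{sec:main}

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item If $4\le k\le9$, then $\FC(k,n)=\Phi_k(n)+O(1)$, and for all sufficiently large $n$
\[
\FC(k,n+4)=\FC(k,n)+2\binom n{k-3}+\binom n{k-4}.
\]
\item If $k\ge10$ is fixed and $n\to\infty$, then
\[
\Bigl(\frac1{12}-o(1)\Bigr)\binom n{k-9}\le\FC(k,n)-\Phi_k(n)\le O(n^{k-9}).
\]
\end{enumerate}
\end{theorem}

\section{Conclusions and Further Work}\label{sec:concl}

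For sets with at most three elements, one finite list decides the FC-status on every universe. The same list controls large uniform families. Stacking copies of $Q_0$ is optimal up to an additive constant for $4\le k\le9$, and for no larger $k$.

We have not found the point from which the recurrence holds. If for $k=4$ it holds for all $n\ge5$, then the known values $5,7,10,12$ at $n=5,6,7,8$ determine every $\FC(4,n)$. For $k\ge10$ we do not know whether $(\FC(k,n)-\Phi_k(n))/n^{k-9}$ converges. The classification of arbitrary families on seven elements is not addressed here.

\appendix

\section{Proofs of lemmas and theorems}

\subsection{Proof of Lemma \ref{lem:rules}}

1. Add to the universe an element $j\notin\bigcup L$. The product of a down-set with $2^{\{j\}}$ has the same $\kappa$. Conversely, if a down-set $D$ on the larger universe avoids $L$, then so do its two slices along $j$, and $\kappa(D)$ is at least a weighted mean of their values. The other claims hold because $h$ is a minimum of finitely many linear forms in $w$ with nonnegative coefficients, and a down-set avoiding $L'$ avoids $L$.

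2. Products of down-sets give the upper bound, and superadditivity gives the lower bound.

3. Take $V=X$. Let $J\neq\emptyset$ be the set of coordinates on which membership in $D$ depends. Then $D=D'\times2^{X\sm J}$, where $|D'|\le2^{|J|}-1$ and $\partial D'\ge w(J)$. Equality holds for $D'=2^J\sm\{J\}$.

4. Let $D$ avoid $L$. Its members not containing $K$ form a down-set $D'$ that avoids $L\cup\{K\}$. Also $D_K$ is a down-set on $V\sm K$ that avoids $L/K$. The second formula for $\kappa$ gives
\[
\partial D=\partial D'+\partial D_K-w(K)|D_K|\ge t|D'|+t|D_K|=t|D|.
\]

5. Choose numbers $\lambda_X\ge0$, $X\in L$, with maximal sum subject to $\sum_{X\ni j}\lambda_X\le w_j$ for all $j$. The set $Z$ of elements where equality holds meets every member of $L$. By superadditivity and part 3, $h(L)\ge\sum_X\lambda_X|X|2^{-k}\ge2^{-k}w(Z)$. \qed

\subsection{Proof of Lemma \ref{lem:pivot}}

Let $D$ avoid $L$. Its slices $D-j\supseteq D_j$ avoid $L-j$ and $L/j$, respectively. Let $x_0\ge x_1$ be their densities in $2^{V\sm j}$, and let $\kappa_0,\kappa_1$ be their values of $\kappa$. Then $x_1\le\mu$, and for every $t$
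\begin{equation}\label{eq:slice}
(x_0+x_1)(\kappa(D)-t)=x_0(w_j-t+\kappa_0)-x_1(w_j+t-\kappa_1),
\end{equation}
where the last term is zero if $x_1=0$. In each part, let $t$ be the claimed bound. We show that the right side is nonnegative.

(a) Since $w_j-t+h_0\ge0$, the right side is at least $x_1(h_0+h_1-2t)\ge0$.

(b) The Poincar\'e inequality for the cube \cite[Section 2.3]{odonnell} says that a family $G$ of density $x$ has at least $2(1-x)|G|$ boundary edges. Hence $\kappa_0\ge2(1-x_0)$. The resulting lower bound is concave in $x_0$, so it suffices to consider $x_0=x_1$ and $x_0=1$. In the first case it is $x_1(h_1+2(1-x_1)-2t)\ge0$. In the second it is $w_j-t-x_1(w_j+t-h_1)$, which is linear in $x_1$ and nonnegative at $x_1=0$ and $x_1=\mu$.

(c) Let $\psi(x)=x\bigl(w_j-t+\max\{\frac37,2(1-x)\}\bigr)$ and $\gamma=w_j+t-h_1$. It suffices to show $\psi(x)\ge\gamma\min\{x,\mu\}$. The ratio $\psi(x)/x$ is nonincreasing, and $\psi$ is concave on $[0,\frac{11}{14}]$ and increasing on $[\frac{11}{14},1]$. So we only need $\psi(\mu),\psi(\frac{11}{14})\ge\gamma\mu$. In the first case this reads $\frac12,\frac{33}{98}\ge\frac13$. In the second it reads $\frac{13}{40},\frac{44}{245}\ge\frac5{28}$. \qed

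\subsection{Proof of Lemma \ref{lem:small}}

Letters (a)--(c) refer to Lemma \ref{lem:pivot}. In parts 1--3 we may take all weights equal to $1$.

1. Single sets and disjoint sets are covered by Lemma \ref{lem:rules}. By (a), two intersecting pairs cost at least $1$, a triangle costs at least $\frac43$ (take $h_0=\frac23$, $h_1=2$), and two triples with exactly one common element cost at least $\frac23$. Two triples with a common pair cost at least $\frac8{13}$, by (b) with $h_1=1$, $\mu=\frac58$.

It remains to treat three triples that pairwise share two elements. If they have a common pair, use Lemma \ref{lem:rules}(4) with $t=\frac23$. Otherwise they have a common element $j$ and $L_j$ is a triangle, so (a) gives $\frac23$.

2. A triple disjoint from $xy$ gives cost at least $\frac23+\frac37>1$. Two triples containing $x$ but not $y$ give $h(L/x)\ge2$, so $h(L)\ge1$ by (a). The same holds with $x,y$ exchanged. If one triple contains only $x$ from this pair and another only $y$, apply (c) with $j=x$.

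3. If a pair $xy$ lies in three triples, then $h(L\cup\{xy\})<1$ by Lemma \ref{lem:rules}(4), and part 2 applies. Otherwise keep five triples; we derive $h(L)\ge1$.

If every element is in at most two of them, superadditivity gives $h(L)\ge5\cdot\frac12\cdot\frac37>1$. So for some $j$ the graph $L_j$ has at least three edges, and its degrees are at most two. Three of its edges form a triangle or include two disjoint edges, so $h(L/j)\ge\frac43$. The four possible graphs on these three edges have independent sets of density $\frac12,\frac12,\frac{15}{32},\frac{27}{64}$. Hence (c) applies if some triple avoids $j$.

Otherwise $L_j$ has five edges. It then contains three disjoint edges, two disjoint two-edge paths, or a $5$-cycle. Each of these costs at least $2$; for the $5$-cycle use (a) with $h_0=\frac43$, $h_1=\frac83$. Now (a) gives $h(L)\ge1$.

4. The upper bounds are the values of $\kappa$ on the largest admissible down-sets. For balanced weights, scale so that $w_a+w_b=3$. Then $\tau=w_c+w_d\in[2,3]$ and $w_a,w_b\in[\tau/2,2]$. Apply (b) to $\{bc,bd\}$ with $j=b$, $h_1=\tau$, $\mu=\frac14$. The middle term $(3w_b+\tau)/5$ is at most $w_b$ and at most $\tau/2+\frac34$. Next apply (b) to $\{abc,abd\}$ with $j=a$, $h_1=(3w_b+\tau)/5\ge\tau/2$, $\mu=\frac58$. The middle term $(9+\tau)/13$ is less than $w_a$ and less than $\tau/4+\frac38$. \qed

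\subsection{Proof of Theorem \ref{thm:fc}}

We first show that if $\emptyset\notin L$ and no member of $N$ contains a member of $L$, then
\begin{equation}\label{eq:cheeger}
\partial N\ge h(L)|N|.
\end{equation}
Among such families choose $N$ minimizing $\partial N-h(L)|N|$, and of largest size subject to that. Let $(N_0,N_1)$ be its slices along an element $j$. The families $N'$ and $N''$ with slices $(N_0\cup N_1,N_1)$ and $(N_0,N_0\cap N_1)$ are admissible, and $|N'|+|N''|=2|N|$. Both have the same boundary as $N$ in direction $j$. Directed cuts are submodular, so $\partial N'+\partial N''\le2\partial N$. Thus $N'$ is also a minimizer, which forces $N_1\subseteq N_0$. Hence $N$ is a down-set, the minimum is nonnegative, and \eqref{eq:cheeger} follows.

Let $u$ be an FC-witness. It vanishes outside $U=\bigcup F$. We may assume that $F$ contains no singleton. Let $B$ be as in Proposition \ref{prop:poonen}, and put
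\[
P_i=\{Y\in B:Y\cup i\notin B\},\qquad E_j=\{W\in B:W\sm j\notin B\}.
\]
The share of $B$ equals $\sum_ju_j|E_j|-\sum_iu_i|P_i|$.

If $X\subseteq U$ contains a member of $B$, let $X^\circ$ be the largest such member. For $Y\in B$ let
\[
\Gamma(Y)=\{S\subseteq U\sm Y:(Y\cup S)^\circ=Y\},\qquad \Gamma^i(Y)=\{S\in\Gamma(Y):i\in S\}.
\]
The family $\Gamma(Y)$ is a down-set, so $\Gamma^i(Y)\neq\emptyset$ iff $Y\in P_i$. If $Y\subseteq Y'$, then $\Gamma(Y')\subseteq\Gamma(Y)$, because $S\in\Gamma(Y')$ gives $(Y\cup S)^\circ\subseteq Y'\cap(Y\cup S)=Y$.

Let $M_i$ consist of the sets $X$ for which $X^\circ$ exists and $i\in X\sm X^\circ$. Put $\varphi_i(X)=1/|\Gamma^i(X^\circ)|$ on $M_i$ and $\varphi_i=0$ elsewhere. Then $\sum_X\varphi_i(X)=|P_i|$, and $\varphi_i$ is nondecreasing on $M_i$. No $X\in M_i$ contains a set $A$ with $i\in A\in F$, since $X^\circ\cup A\in B$. We may therefore apply \eqref{eq:cheeger}, with $L=F_i$, to the superlevel sets of $\varphi_i$, viewed in $2^{U\sm i}$. Integrating over the levels gives
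\begin{equation}\label{eq:flow}
u_i|P_i|\le h_u(F_i)|P_i|\le\sum_{j\ne i}u_j\sum_{X\in M_i,\ X\cup j\notin M_i}\varphi_i(X).
\end{equation}

Charge the term $(i,j,X)$ to $(j,W)$, where $W=(X\cup j)^\circ$. We have $i\in W$. Hence $j\in W$, as otherwise $W\subseteq X^\circ$. Since $X^\circ\subseteq W\sm j\subseteq X$, the set $Y=X^\circ$ equals $(W\sm j)^\circ$. The set $T=(W\sm j)\sm Y$ contains $i$, so $W\in E_j$.

The pair $(j,W)$ determines $Y$ and $T$. Every term charged to it has $i\in T$ and $X=Y\cup S$ with $T\subseteq S\in\Gamma(Y)$. As $\Gamma(Y)$ is a down-set, there are at most $2^{1-|T|}|\Gamma^i(Y)|$ such sets $S$. The total charge is thus at most $u_j|T|2^{1-|T|}\le u_j$. Summing \eqref{eq:flow} over $i$ shows that the share of $B$ is nonnegative. \qed

\subsection{Proof of Lemma \ref{lem:comp}}

Suppose that $\lambda=\max_{x\in S}u_x/w_x\ge1$, attained at $x$. Then $u\le\lambda w$ everywhere, and $u_x\le h_u(F_x)\le\lambda h_w(F_x)<\lambda w_x=u_x$, a contradiction. \qed

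\subsection{Proof of Theorem \ref{thm:nonfc}}

A family with a singleton is FC and has no nonFC-witness, so assume there is no singleton.

Let $F$ be FC, and take $u$ from Proposition \ref{prop:poonen}, extended by zero. Let $x\in U$, and let $D\subseteq2^{U\sm x}$ be a nonempty down-set avoiding $F_x$. Put $M=\{Y\cup x:Y\in D\}$. If a union of two sets is in $M$, then so is one of the two. Also $M\cap F=\emptyset$. Hence the proposition applies to $B=2^U\sm M$, whose share is $|D|(\kappa(D)-u_x)$. So $u$ is an FC-witness, and so is every positive multiple of $u$. Lemma \ref{lem:comp} with $S=V$ now excludes a nonFC-witness.

Conversely, suppose there is no nonFC-witness. Let $H(w)_x=h_w(F_x)$. For $\varepsilon>0$, apply Brouwer's theorem to the normalization of $H(w)+\varepsilon\mathbf 1$ on the simplex $w(V)=1$. This gives $w>0$ with $H(w)+\varepsilon\mathbf 1=\lambda w$. As $w$ is not a nonFC-witness, $\lambda>1$. A limit point of these $w$ as $\varepsilon\to0$ is an FC-witness, and Theorem \ref{thm:fc} applies. \qed

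\subsection{Proof of Lemma \ref{lem:sat}}

1. Take a nonFC-witness $w$, and a maximal superfamily $R$ for which $w$ is still a nonFC-witness. Condition \eqref{eq:sat} holds for singletons. Suppose that $|K|\ge2$ and $h(R_K)\ge w(K)$. For $x\in K$ we have $R_x/(K\sm x)\supseteq R_K$ and $h(R_x)<w_x$. So Lemma \ref{lem:rules}(4) with $t=w_x$ gives $h(R_x\cup\{K\sm x\})<w_x$. By maximality, $K\in R$.

2. Use downward induction on $|K|$. If $K\in R$, list $K$. If $K\notin R$ and $|K|\ge k$, list nothing. Otherwise, by \eqref{eq:sat} and Lemma \ref{lem:rules}(5), there is a set $Z$ disjoint from $K$, with $w(Z)<2^kw(K)$, that meets every $k$-element member containing $K$. Then $|Z|<2^kC$. Join the lists of the sets $K\cup z$, $z\in Z$. \qed

\subsection{Proof of Theorem \ref{thm:class}}

$1\Rightarrow2$. We show that all members of $\mathcal F$ are FC. The singleton, the pair and the cycles $111$ and $211$ are in the list of \cite{mvz}. Three triples with a common element are FC by a theorem of Vaughan \cite{vaughan2}; see also \cite[Theorem 7]{pulaj3}.

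In the remaining families, each $F_x$ consists of one or two pairs. A pair whose weights are within a factor $2$ costs a third of its weight. Costs of disjoint pairs add, and $h_u(\{bc,bd\})\ge\min\{u_b,(u_c+u_d)/2\}$ by Lemma \ref{lem:pivot}(a). By these rules, $u_x=|F_x|$ is an FC-witness for the claw, the path $121$ and the four remaining cycles. The same rules verify the following FC-witnesses, with $A$ standing for $10$.
\[
\begin{array}{lll}
\text{path}&\text{triples}&(u_0,u_1,\dots)\\\hline
212&012,013,245,456&(3,3,4,2,3,3,2)\\
1111&012,234,456,678,89A&(2,2,4,3,5,3,5,3,4,2,2)\\
2111&012,013,245,467,689&(7,7,10,4,10,6,8,6,4,4)\\
2112&012,013,245,467,678&(3,3,4,2,4,2,3,3,2)
\end{array}
\]

$2\Rightarrow3$. The family consists of triples, and no element is in three of them. Consider the intersection graph of a connected component. A triangle in it would be the cycle $111$ or $211$. A vertex of degree three would then give a claw. So the component is a path, or a cycle of length at least four, and no two consecutive $t_i$ equal $2$.

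All cycles of length four are in $\mathcal F$. The only paths of four triples not in $\mathcal F$ are $111$ and $211$. Hence a path of five triples would have to be $1111$, $2111$ or $2112$, and a cycle of five triples would have to be $11111$. All of these are excluded. Longer paths and cycles contain a path of five triples. What remains are the subpaths of $111$ and $211$.

$3\Rightarrow1$. By Lemma \ref{lem:rules} and Lemma \ref{lem:small}(4), the following are nonFC-witnesses.
\[
\begin{array}{lll}
111&012,234,456,678&(42,42,83,62,100,62,83,42,42)\\
211&012,013,245,467&(77,77,100,52,83,62,42,42)
\end{array}
\]
Witnesses of the components together form a nonFC-witness of $F$. \qed

\subsection{Proof of Lemma \ref{lem:even}}

1. First let $x$ be the lightest element of the triple. From $\min\{w_y,w_z,(w_y+w_z)/3\}<w_x$ we get $w_y+w_z<3w_x$. So all three weights lie in $[w_x,2w_x)$, and the claims follow for every labelling.

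2 and 3. By Lemma \ref{lem:pivot}(a), $w_a>\min\{w_b,(w_c+w_d)/2\}+e_a$, and symmetrically for $b$. For the lighter of $a,b$ the minimum must be $(w_c+w_d)/2$, and then the same is true for the other. Therefore
\[
\sigma>w_c+w_d+e_a+e_b,\qquad w_c>\sigma/3+e_c+\pi,\qquad w_d>\sigma/3+e_d,
\]
where $\pi=0$ for $Q_0$ and $\pi=(w_x+w_y)/3$ otherwise. This proves part 2. With $E=e_a+e_b+e_c+e_d$, it also gives $\sigma/3>E+\pi$, which is part 3 for the core.

For $Q_1$ and $Q_2$ we have $w_x,w_y>w_c/2$, so $\pi>w_c/3$. Then $w_c>\sigma/2$ and $\pi>\sigma/6$. Hence $E<\sigma/6$, while $w_x,w_y>\sigma/4$. In $Q_2$,
\[
w_x>\frac{w_c+w_y}3+\frac{w_p+w_q}3>\frac{w_c}2+\frac{w_x}3.
\]
So $w_x>3\sigma/8$ and $w_p,w_q>3\sigma/16>E$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

Let $G$ and $F$ be nonFC-families on disjoint universes $S$ and $V$, with nonFC-witnesses $w'$ and $w$. We claim that
\[
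G*F=F\cup\{X\cup Y:X\in G,\ Y\subseteq V\}
\]
is nonFC. Use the weights $\varepsilon w'$ on $S$ and $w$ on $V$. For $x\in S$, the cost of $(G*F)_x$ equals that of $G_x$. For $x\in V$, every member of $(G*F)_x$ lies in $F_x$ or meets $S$, so the cost is at most $h(F_x)+\varepsilon w'(S)$. For small $\varepsilon$ we obtain a nonFC-witness.

A nonFC-witness of $Q_0$ is also one of $G_4=\{abc,abd,abcd\}$. Take for $F$ a largest nonFC-family of $k$-sets on $n$ elements. Counting the $k$-sets of $G_4*F$ gives $g(n+4)\ge g(n)$.

Now take copies $G^1,G^2,G^3$ of $G_4$ on disjoint sets $S_i=a_ib_ic_id_i$. Put $J=S_2\cup S_3$ and
\[
G_{12}=\bigl(G^1*(G^2*G^3)\bigr)\cup\{a_1b_1\cup J\}.
\]
Give $S_1,S_2,S_3$ the weights
\[
(1500,1500,1001,1001),\qquad424\,(21,21,16,16),\qquad3000\,(21,21,16,16).
\]
We check that this is a nonFC-witness, using Lemma \ref{lem:small}(4).

Let $x\in S_i$ with $i\ge2$, and let $\lambda(21,21,16,16)$ be the weights on $S_i$. A member containing $x$ contains a triple of $G^i$ through $x$, or a triple of an earlier $G^j$. The triples of the first kind contribute at most $w_x-2\lambda$ to the cost. Those of the second kind contribute at most $11002/13<2\cdot424$ for $i=2$, and at most $(11002+158\cdot424)/13<2\cdot3000$ for $i=3$.

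For $c_1$ and $d_1$ the cost is $1000$. For $a_1$, use the down-set of all sets containing none of $b_1c_1$, $b_1d_1$, $b_1\cup J$. In \eqref{eq:slice} with $j=b_1$ and $t=1500$ we have $\kappa_0=0$ and
\[
\kappa_1=2002+\frac{74\cdot3424}{255}<3000.
\]
So the cost is less than $1500$. The case of $b_1$ is symmetric.

The added member of $G_{12}$ has ten elements. It contributes $\binom n{k-10}$ further $k$-sets to $G_{12}*F$, which proves the second inequality. \qed

\subsection{Proof of Lemma \ref{lem:load}}

2. The family $R_c$ contains $ab$ and $\Lambda(c)$, on disjoint sets of elements. This gives the bound on $w_c$, and $w_d$ is symmetric. By \eqref{eq:sat} for the pair $ab$, we have $w_c+w_d+h(\Lambda(ab))<3$. Combining the three inequalities gives \eqref{eq:budget}.

1. By symmetry we must exclude $K=a$, $cd$, $ac$ and $acd$. Put $J=X\sm K$. Under the second hypothesis we use $h(\{Y\cup j\})\ge\min\{w_j,h(\{Y\})/2\}$, which follows from Lemma \ref{lem:pivot}(a).

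If $K=a$, then $h(\{J\})\ge\frac37$. Add the witness inequalities at $a$ and $b$. Since the core is balanced, we get $3>\frac95+\frac25(w_c+w_d)+\frac37\ge\frac{106}{35}$, which is false.

In the other cases we give weights $u$ on $(a,b,c,d)$, with $u_a+u_b=3$, that satisfy the hypothesis of Lemma \ref{lem:comp}. This contradicts $\sigma=3$.

If $K=cd$, take $u=(\frac32,\frac32,\frac32,\frac32)$. The costs at $a$ and $b$ are at least $\frac32$. Under either hypothesis $h_u(\{J\cup d\})\ge\frac12$, so the cost at $c$ is at least $1+\frac12$. The same holds at $d$.

If $K=ac$ or $acd$, take the balanced weights $u=(\frac85,\frac75,\frac97,1)$. The cost at $d$ is at least $1$, and the cost at $b$ is at least $\frac{248}{175}>\frac75$. At $a$, the set $X\sm a$ avoids $b$ and costs at least $\frac37$. So Lemma \ref{lem:pivot}(c) with $j=b$ gives cost at least $\frac85$.

At $c$, apply Lemma \ref{lem:pivot}(b) to $\{ab,X\sm c\}$ with $j=a$. If $|X|=4$, take $h_1=\frac75+\frac23$ and $\mu=\frac38$, which gives $\frac{71}{55}>\frac97$. Under the second hypothesis, $X\sm ac$ costs at least $1$. Then take $h_1=\frac{12}5$ and $\mu=\frac12$, which gives $\frac43>\frac97$. \qed

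\subsection{Proof of Lemma \ref{lem:gaps}}

Let $m$ be the least weight outside $S$, with $m=\infty$ if $S=V$. We first show that
\begin{equation}\label{eq:gaps}
m<\tfrac73\ \Rightarrow\ \nu\ge3,\qquad m<\tfrac{13}8\ \Rightarrow\ \nu=5.
\end{equation}
If $m<\frac73$, an element of weight $m$ lies in an even component $S'\ne S$, whose weights are below $40$. Consider the eight sets $abc\cup z$, $abd\cup z$ with $z$ in the core of $S'$, and let $r$ of them belong to $R$. Each of $abc,abd$ costs at least $\frac37>\frac{11}{26}$. Together they cost at least $\frac{11}{13}$, by Lemma \ref{lem:small}(4). Lemma \ref{lem:even}(3) for $S'$ gives $m>\frac{11}{26}r$. So $r\le5$, and $r\le3$ if $m<\frac{13}8$. This proves \eqref{eq:gaps}.

\medskip
1. Let $\ell\ge1$ be the number of $4$-element loads, so that $q(S)\le\ell+1$. By Lemma \ref{lem:load}, they give triples in $\Lambda(c)$ or $\Lambda(d)$, or pairs in $\Lambda(ab)$. All elements of these triples and pairs have weight at least $m$. By Lemma \ref{lem:small}(1), the left side of \eqref{eq:budget} is at least $\frac37m$, and at least $\frac8{13}m$ if $\ell\ge2$. In view of \eqref{eq:gaps}, it suffices to prove $\ell\le4$.

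Suppose $\ell\ge5$. Two pairs cost at least $1$, and both $\frac23+\frac37$ and $\frac8{13}+\frac37$ exceed $1$. So by \eqref{eq:budget} all $4$-element loads have the same one-element trace, say $c$. Let $L$ be the family of triples in $\Lambda(c)$; then $h(L)<1$. Take the pair $xy$ given by Lemma \ref{lem:small}(3), with $w_x\le w_y$. Put $Z=\{z:xyz\in L\}$ and $s=w_x+w_y$. Then $|Z|\ge4$.

If $s\ge3$, lower $w_x,w_y$ to values at least $1$ with sum $3$. Lemma \ref{lem:rules}(4) with $K=xy$, $t=1$ then gives $h(L)\ge1$. So $s<3$. The same rule with $t=s/3$ gives $h(L)\ge s/3$. Hence
\[
w_c>1+s/3\ge\tfrac53,\qquad w_x<\tfrac32.
\]
By hypothesis $x$ lies in a triple $T\in R$, and $T$ is disjoint from $S$.

Suppose $y\notin T$. Lower the weight of $c$ to $\frac32$ and all other weights to $1$. Then $h(R_x/cy)\ge|Z|\ge\frac32+\frac52$, and the disjoint pairs $cy$ and $T\sm x$ cost $\frac56+\frac23=\frac32$. Lemma \ref{lem:rules}(4) gives $h(R_x)\ge\frac32$, contradicting $w_x<\frac32$.

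So $T=xyv$ for some $v$. The family $R_{xy}$ contains $\{v\}$ and the pairs $cz$, $z\in Z\sm v$. By \eqref{eq:sat} and Lemma \ref{lem:pivot}(a),
\[
s>1+\min\{w_c,|Z\sm v|/2\}.
\]
Since $1+w_c>2+s/3>s$ and $s<3$, it follows that $|Z|=4$ and $s>\frac52$. Thus $L$ has an exceptional triple, which meets $xy$ in one element $j$.

Lower $w_x,w_y$ to values at least $1$ with sum $\frac52$, and all other weights to $1$. Apply Lemma \ref{lem:pivot}(b) at $j$ to the pair $xy$ together with the exceptional triple. With $h_1=\frac52-w_j+\frac23$ and $\mu=\frac38$, the middle term is $(2w_j+\frac{19}2)/11>1$, and the other two terms are at least $1$. Lemma \ref{lem:rules}(4) now gives $h(L)\ge1$, a contradiction.

\medskip
2. Let $s=w_x+w_y$. Since $xy\in\Lambda(c)$ costs $s/3\ge\frac23$, Lemma \ref{lem:load} gives $s<3$ and $w_c>1+s/3$. Hence $s-w_c<1$. By \eqref{eq:budget}, every $4$-element load has trace $c$ on the core. So the sets counted by $q(S)$ are of four kinds.
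\begin{itemize}
\item The sets $abcd$, $abcx$, $abcy$.
\item Loads with trace $c$ that do not contain $xy$. By Lemma \ref{lem:small}(2) there is at most one. It consists of $c$, one element $j\in xy$, and two elements outside $S$. If $m\ge\frac73$ there is none, since Lemma \ref{lem:pivot}(a) with $h_1=1+\frac{14}9$ would give $h(\Lambda(c))\ge1$.
\item Sets $xy\cup P$ with $P$ outside $S$. By \eqref{eq:sat} for $xy$, the family of these pairs $P$ costs less than $s-w_c<1$. So there is at most one, and none if $m\ge\frac73$.
\item Sets $T\cup x$ or $T\cup y$, where the triple $T$ is $abd$ or lies outside $S$. Let $L^x,L^y$ be the two families of such triples. Then $w_x>(w_c+w_y)/3+h(L^x)$, and symmetrically for $y$. Adding gives $h(L^x)+h(L^y)<\frac23(s-w_c)<\frac23$. So one of the two families is empty and the other has at most two members. If $m\ge\frac73$, its only possible member is $abd$.
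\end{itemize}
If $m\ge\frac73$, then $q(S)\le4$. Otherwise $q(S)\le7$ and $\nu\ge3$. \qed

\subsection{Proof of Lemma \ref{lem:delete}}

Scale the least weight to $1$.

\emph{Odd components.} Suppose an element of weight at most $3$ lies in an odd component $S$. Its weights are bounded, and exactly $(|S|-1)/2$ triples of $R$ meet it. Lemma \ref{lem:sat}(2), applied to each element of $S$, gives $N(S)\le\frac{|S|-1}2\binom n{k-3}+O(n^{k-4})$. By \eqref{eq:phi}, $S$ is cheap.

From now on, all elements of weight at most $3$ lie in even components. Let $S$ be the component of an element of weight $1$.

\emph{The last pair.} Suppose $S$ has the form $Q_1$ or $Q_2$. Write its last triple ($cxy$ or $xpq$) as $vij$, where $i$ and $j$ lie in no other triple. If every $4$-element member of $R$ that meets $ij$ contains $vij$, then Lemma \ref{lem:sat}(2) gives
\[
N(ij)\le\binom{n-3}{k-3}+O(n^{k-5})=\binom{n-2}{k-3}-\binom n{k-4}+O(n^{k-5}).
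\]
By \eqref{eq:phi} with $s=2$, the pair $ij$ is cheap. So assume that some $4$-element $X\in R$ meets $ij$ and does not contain $vij$. We claim that
\begin{equation}\label{eq:last}
\min\{w_i,w_j\}=1\ \Rightarrow\ w_v<1+(w_i+w_j)/3.
\end{equation}

Suppose $w_j=1$ and $w_v\ge1+(w_i+1)/3\ge\frac53$. By Lemma \ref{lem:even}(1), $w_v+w_i<3$, so $w_v<2$. If $X\supseteq ij$, then $h(R_j/i)\ge w_v+\frac23>2$. Lemma \ref{lem:pivot}(a) then gives $h(R_j)\ge1$, a contradiction. So $X$ contains exactly one element $z$ of $ij$, and
\[
w_z>5(w_v+1)/11.
\]
Indeed, if $v\in X$, this follows from Lemma \ref{lem:pivot}(b) at $v$, with $h_1=\frac53$, $\mu=\frac38$. If $v\notin X$, we have the larger bound $(w_v+1)/3+\frac37$. In particular $w_z>1$, so $z=i$. Then $w_i>5(7+w_i)/33$, which gives $w_i>\frac54$ and $w_v>\frac74$. This contradicts $w_v+w_i<3$ and proves \eqref{eq:last}.

\emph{The form $Q_2$ is now impossible.} In $Q_2$ we have $w_x>(w_c+w_y)/3+\frac23$ and $w_y>(w_c+w_x)/3$. So $w_x+w_y>w_c+1$. Then $w_c>\sigma/3+(w_c+1)/3$, that is, $w_c>(\sigma+1)/2$. Together with $\sigma\ge w_c+w_d>w_c+\sigma/3$, this yields $\sigma>3$ and $w_c>2$. Hence the core elements and $x,y$ have weight above $1$, so $p$ or $q$ has weight $1$. But
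\[
w_x>\frac{w_c+w_y}3+\frac{w_p+w_q}3>1+\frac{w_p+w_q}3,
\]
contrary to \eqref{eq:last}.

\emph{The forms $Q_0$ and $Q_1$.} In both cases $\sigma<3$. If a core element has weight $1$, this is Lemma \ref{lem:even}(2). Otherwise it follows from \eqref{eq:last} and $w_c>\sigma/3+(w_x+w_y)/3$. Multiply all weights by $3/\sigma$. The core becomes light, and Lemma \ref{lem:gaps} applies.

For any $\nu\le5$ gaps at elements of bounded weight, we claim that
\begin{equation}\label{eq:count}
N(S)\le\frac{|S|}2\binom{n-|S|}{k-3}+(q(S)-\nu)\binom n{k-4}+O(n^{k-5}).
\end{equation}
Group the $k$-element members by their trace $K$ on $S$. Each of the $|S|/2$ triples of $R$ in $S$ is the trace of $\binom{n-|S|}{k-3}$ possible $k$-sets. By Lemma \ref{lem:sat}(2), only $O(n^{k-5})$ $k$-element members contain a given gap. So each gap removes $\binom n{k-4}+O(n^{k-5})$ of these possibilities, and the overlaps are $O(n^{k-5})$.

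For any other $K\ne\emptyset$, a member with trace $K$ contains one of $O(1)$ listed members with the same trace. That listed member is not a triple, since triples meeting $S$ lie in $S$. So it is counted by $q(S)$, or it has at least five elements. This proves \eqref{eq:count}.

Compare \eqref{eq:count} with \eqref{eq:phi}. For $Q_1$ we have $q(S)-\nu\le4$, while the coefficient in \eqref{eq:phi} is $\frac92$. So $S$ is cheap. For $Q_0$ the coefficient is $1$. If there is a $4$-element load, then $q(S)-\nu\le0$ and $S$ is cheap. If there is none, then $q(S)\le1$, and a single gap at an element of weight at most $200\min_jw_j$ makes $S$ cheap. If there is no such gap either, $S$ is tight. \qed

\subsection{Proof of Lemma \ref{lem:chain}}

Write $S_1=abcd$ and scale so that $\sigma=3$. As $S_1$ contains an element of least weight, its core is light. Put
\[
e=h(\{abc,abd\})=\frac{9+w_c+w_d}{13}\in\Bigl[\frac{11}{13},\frac{12}{13}\Bigr],\qquad\rho=\frac{92}{13},\qquad\beta=\Bigl(\frac{21}2,\frac{21}2,8,8\Bigr).
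\]
We claim that $w\ge e\beta$ on $S_2$, that $w\ge\rho e\beta$ on $S_3$, and that all weights outside $S_1\cup S_2\cup S_3$ are at least $\frac{21}2\rho e$. All these bounds are below $100$.

Consider $i=2,3,4$ in turn. The weights in $S_i$ are within a factor $2$, and one of them is least outside $S_1\cup\dots\cup S_{i-1}$. So if some weight in $S_i$ exceeds $200$, all remaining claims hold and we stop. Otherwise, by tightness, $R_z$ contains both triples of $S_j$ for every $z\in S_i$ and every $j<i$. By Lemma \ref{lem:small}(4) and the bounds already proved, these triples together cost at least
\[
e+\tfrac{79}{13}\sum_{2\le j<i}\rho^{j-2}e=\rho^{i-2}e.
\]
With the weights $\beta$, the cost of $(Q_0)_z$ is exactly $\beta_z-1$ for each $z$. So Lemma \ref{lem:comp} gives $w>\rho^{i-2}e\beta$ on $S_i$. For $i=4$, this bounds all remaining weights below by $8\rho^2e>\frac{21}2\rho e$. The claim follows.

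Consequently, any $r$ elements outside $S_1$ have total weight at least $W_re$, where
\[
\begin{array}{c|cccccccc}
r&1&2&3&4&5&6&7&8\\\hline
W_r&8&16&\frac{53}2&37&37+8\rho&37+16\rho&37+\frac{53}2\rho&37+37\rho.
\end{array}
\]
The ratio $W_r/(2^r-1)$ is at least $\frac{31}{13}$ for $r\le6$. It exceeds $\frac74$ for $r=7$ and $\frac76$ for $r=8$. By Lemma \ref{lem:rules}(3), a set $J$ outside $S_1$ satisfies
\[
h(\{J\})\ge\begin{cases}\frac{31}{13}e>2&\text{if }|J|\le6,\\[2pt] \frac74e>1&\text{if }|J|\le7,\\[2pt] \frac76e>\frac12&\text{if }|J|\le8.\end{cases}
\]

Suppose a load $X$ on $S_1$ has at most nine elements. Let $K=X\cap S_1$ and $J=X\sm K$. Then $|J|\le9-|K|$, so $h(\{J\})\ge2^{|K|-2}$. By Lemma \ref{lem:load}, $K$ is $ab$, $c$ or $d$, and $\eta=h(\{J\})<1$. The last inequality excludes $K=ab$, where $|J|\le7$. So let $K=c$, say. Then $w_c>1+\eta$, and therefore $e>(11+\eta)/13>\frac{12}{13}\eta$. This gives $\eta\ge\frac76e>\frac{14}{13}\eta$, a contradiction. \qed

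\subsection{Proof of Theorem \ref{thm:main}}

If $S$ is tight, then at most $\Phi(n)-\Phi(n-4)$ $k$-sets meet $S$ and contain one of its triples. Any other $k$-element member meeting $S$ is a load. By Lemma \ref{lem:sat}(2), applied to each element of $S$, it contains one of $O(1)$ listed loads. These have at least five elements, so
\begin{equation}\label{eq:tight}
N(S)\le\Phi(n)-\Phi(n-4)+O(n^{k-5}).
\end{equation}
If all loads have at least ten elements, the error term is $0$ for $k\le9$ and $O(n^{k-10})$ for $k\ge10$.

Let $n$ be large. Extend a nonFC-family of $f(n)$ $k$-sets on $n$ elements to a saturated pair. Apply Lemma \ref{lem:delete} repeatedly, deleting the set found each time, until a cheap set or four tight sets have been found.

In the first case, some number $r$ of elements has been deleted, with $1\le r\le21$. The saving of order $n^{k-4}$ from the cheap set outweighs the at most three errors in \eqref{eq:tight}. At most $f(n-r)$ $k$-sets remain, so $g(n)\le g(n-r)$.

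In the second case, Lemma \ref{lem:chain} applies, and we delete only $S_1$. This gives $g(n)\le g(n-4)$ for $k\le9$, and $g(n)\le g(n-4)+O(n^{k-10})$ for $k\ge10$.

By induction, $g$ is bounded above for $k\le9$, and $g(n)\le O(n^{k-9})$ for $k\ge10$.

For $k\le9$, the differences $g(n+4)-g(n)$ are integers, and they are nonnegative by Lemma \ref{lem:lower}. Since $g$ is bounded above, they vanish for large $n$. This proves part 1. For $k\ge10$, summing the second inequality of Lemma \ref{lem:lower} in steps of $12$ gives $g(n)\ge(\frac1{12}-o(1))\binom n{k-9}$. This proves part 2. \qed

\end{document}
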